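# Error reducing monotone corrections and their optimal accuracy for undersmoothed kernel regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The non-decreasing rearrangement and the isotonic regression of a bounded estimate on $[0,1]$ are both error reducing: in every $L^p$-norm they are at least as close as the estimate to every non-decreasing function. We determine all monotone corrections with this property. They are the monotone functions in the closed convex hull of the partial sortings of the estimate, and one of them is closest to a given monotone function for all convex losses simultaneously.

We then find the accuracy of the best error reducing correction of a Nadaraya-Watson estimate with symmetric kernel $K$ and bandwidth $n^{-1+\eta}\le h\le n^{-1/3-\eta}$. We assume that the regression function $m$ has a continuous positive derivative, that the design density and the variance function are positive and Lipschitz continuous, and that the errors have moments of all orders. The $L^2$-error of the best correction is $O_p(h+n^{-1/2+\delta})$ for every $\delta>0$. If $nh^2\to\infty$, its $L^1$-error is asymptotically equal to $2h(m(1)-m(0))/\int K^2$. The $L^2$-errors of both classical corrections are larger by a power of $n$. The best correction depends on $m$, but its accuracy can be attained from the data if a sufficiently accurate second estimate is available.

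AMS Subject Classification: 62G08, 62G20, 26D15

Keywords and Phrases: order restricted inference, non-decreasing rearrangements, isotonic regression, majorization, undersmoothing, truncated variation

## 1 Introduction

A monotone regression function is often estimated in two steps. An unconstrained smoother is computed first and is then corrected so that it becomes monotone. Two corrections are in common use. One is the isotonic regression of the smoother [see Mammen (1991)], and the other is its non-decreasing rearrangement [see Dette, Neumeyer and Pilz (2006)]. A main argument for both is that they can do no harm. For every sample, every non-decreasing regression function and every $p\ge1$, the corrected estimate has an $L^p$-error no larger than that of the initial estimate [see Lorentz (1953), Barlow, Bartholomew, Bremner and Brunk (1972) and Chernozhukov, Fernández-Val and Galichon (2009)]. We call a correction with this property *error reducing*.

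Birke and Dette (2008) gave an inequality of this type, with a remainder term, for a smoothed rearrangement. In their simulations this estimate had a smaller $L^p$-error than the isotonized smoother and was less affected by undersmoothing. These findings raise two questions. Which corrections are error reducing, and how much of the damage caused by undersmoothing can such a correction repair?

To our knowledge neither question has been answered. Chernozhukov et al. (2009) noted that convex combinations of the two classical corrections are error reducing, and that the best choice among them depends on the steepness of the target. The asymptotic theory treats one correction at a time [see van der Vaart and van der Laan (2003), Anevski and Hössjer (2006) and Westling, van der Laan and Carone (2020) for isotonization, and Anevski and Fougères (2019) and Dette, Kroll and Volgushev (2026) for rearrangement].

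Here we study the whole class. We show that a correction is error reducing if and only if it is a limit of averages of partially sorted versions of the initial estimate. For every monotone function $u$ the class has a member which is closest to $u$ for all convex losses at once. Isotonic regression is obtained for constant $u$, and the rearrangement is the limit for increasingly steep $u$.

Our main result concerns a Nadaraya-Watson estimate with kernel $K$ and a bandwidth $h\le n^{-1/3-\eta}$ such that $nh^2\to\infty$. If $m'$ is continuous and positive and the regularity conditions of Section 3 hold, then the smallest $L^1$-error of an error reducing correction is

$$\frac{2\,(m(1)-m(0))}{\int K^2}\;h\;(1+o_p(1)).$$

The leading term does not involve the error variance or the design density. The $L^2$-errors of the isotonized and the rearranged estimate are at least of order $n^{-1/3}$ and $(h/n)^{1/4}$, respectively, so neither has the optimal rate within the class.

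Section 2 describes the class and involves no probability. Section 3 contains the asymptotic results for the best correction and for a version computed from the data. The classical corrections are compared with it in Section 4. The proofs are given in the Appendix.

## 2 Error reducing corrections

Let $\mathcal M$ be the set of bounded non-decreasing functions on $[0,1]$. Let $v$ be a bounded measurable function, which plays the role of the initial estimate. Norms and inner products refer to Lebesgue measure on $[0,1]$. We define

$$\mathcal R(v)=\big\{g\in L^1:\ \|g-\mu\|_1\le\|v-\mu\|_1\ \text{ for all }\mu\in\mathcal M\big\},\tag{2.1}$$

and call the non-decreasing elements of $\mathcal R(v)$ the *error reducing corrections* of $v$. The non-decreasing rearrangement $v^*$ and the isotonic regression $v^\circ$, that is the $L^2$-projection of $v$ onto $\mathcal M$, are examples [see Chernozhukov et al. (2009), Proposition 1 and Section 2.4].

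Divide $[0,1]$ into $N$ cells of equal length. A *sorting step* selects two cells and replaces a function on their union by its non-decreasing rearrangement on that union. A *partial sorting* of $v$ is a function obtained from $v$ by finitely many sorting steps, for some $N$. Our first result identifies $\mathcal R(v)$ and shows that the $L^1$-norm in (2.1) controls all other convex losses.

**Theorem 2.1.** *For bounded measurable $v$ and $g\in L^1$ the following statements are equivalent.*

*(a) $g\in\mathcal R(v)$.*

*(b) $\int\Phi(g-\mu)\le\int\Phi(v-\mu)$ for all $\mu\in\mathcal M$ and all convex $\Phi:\mathbb R\to\mathbb R$.*

*(c) $g$ belongs to the $L^2$-closed convex hull of the partial sortings of $v$.*

For $u\in\mathcal M$ let $P_vu$ denote the $L^2$-projection of $u$ onto the closed convex set $\mathcal R(v)$. We call it the correction of $v$ *guided by* $u$. The smallest error within the class is denoted by

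$$\mathcal E_p(v,m)=\inf_{g\in\mathcal R(v)}\|g-m\|_p .$$

**Theorem 2.2.** *Let $v$ be bounded and measurable and $u\in\mathcal M$. Then $P_vu$ is non-decreasing and minimizes $\int\Phi(g-u)$ over $g\in\mathcal R(v)$ for every convex $\Phi$. For all $m\in\mathcal M$ and $1\le p\le\infty$ we have $\mathcal E_p(v,m)=\|P_vm-m\|_p$ and*

$$\|P_vu-m\|_p\le\min\big\{\|v-m\|_p,\ \mathcal E_p(v,m)+2\|u-m\|_p\big\}.\tag{2.2}$$

Thus $P_vm$ is the best error reducing correction for the target $m$, whichever convex loss is used.

**Remark 2.3.** Define

$$D_g(x)=\int_0^x(v-g).\tag{2.3}$$

For $g\in\mathcal R(v)$ we have $D_g\ge0$ and $D_g(1)=0$ [see (A.1) and the sentence following it]. Since $\langle v-v^\circ,v^\circ\rangle=0$, it follows that $\langle g-v^\circ,v^\circ\rangle=\int D_g\,dv^\circ\ge0$. Hence $P_vu=v^\circ$ for constant $u$.

On the other hand, Theorem 2.1(b) with constant $\mu$ gives $\int_0^xg\ge\int_0^xv^*$. Therefore $v^*$ is the unique maximizer of $\int xg(x)dx$ over $\mathcal R(v)$. If $u(x)=\lambda x$ and $\lambda\to\infty$, every limit point of $P_vu$ is such a maximizer, and Helly's theorem yields $P_vu\to v^*$ in $L^2$.

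**Remark 2.4.** If $v$ and $u$ are constant on $N$ cells, then $P_vu$ is the projection of $u$ onto the polytope spanned by the partial sortings on these cells. The proof of Theorem 2.1 maximizes a linear function over this polytope with at most $N(N-1)/2$ sorting steps. The projection can therefore be approximated by the conditional gradient method, and all iterates lie in $\mathcal R(v)$.

If the values of $v$ are a permutation of $1,\dots,N$, the polytope is a Bruhat interval polytope [see Tsukerman and Williams (2015)]. Our maximization is a version of the greedy algorithm of Edmonds (1970). The simultaneous optimality in Theorem 2.2 is a continuous analogue of results of Fujishige (1980) and Dutta and Ray (1989) on base polytopes.

**Remark 2.5.** The smoothed rearrangement studied by Birke and Dette (2008) is the quantile function of $v(U)+h_dV$. Here $h_d>0$ is a second bandwidth, $U$ is uniform on $[0,1]$, and $V$ is independent of $U$ with a symmetric density. Its $L^2$-norm exceeds that of $v$, so it never belongs to $\mathcal R(v)$. Smoothness is not required in the present paper, and $P_vu$ need not be differentiable.

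## 3 The best correction of an undersmoothed estimate

We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{3.1}$$

and use as initial estimate the Nadaraya-Watson estimate

$$\hat m(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{K((X_i-x)/h)}{\sum_{j=1}^nK((X_j-x)/h)},\tag{3.2}$$

with the convention $0/0=0$. We make the following assumptions.

(V1) The $X_i$ are i.i.d. with a positive, Lipschitz continuous density $f$ on $[0,1]$.

(V2) The $\varepsilon_i$ are i.i.d. and independent of the $X_i$. They have mean 0, variance 1 and finite moments of all orders.

(V3) $m\in C^1([0,1])$ and $m'>0$ on $[0,1]$.

(V4) $\sigma$ is positive and Lipschitz continuous on $[0,1]$.

(W1) $K$ is a symmetric probability density which is continuous on $[-1,1]$ and vanishes elsewhere.

(W2) $n^{-1+\eta}\le h\le n^{-1/3-\eta}$ for some $\eta>0$.

Some undersmoothing is needed for the problem to be of interest, because $\mathcal R(\hat m)=\{\hat m\}$ whenever $\hat m$ is non-decreasing.

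**Theorem 3.1.** *Let (V1)-(V4), (W1) and (W2) hold.*

*(a) For every $\delta>0$ we have $\mathcal E_2(\hat m,m)=O_p(h+n^{-1/2+\delta})$.*

*(b) If in addition $nh^2\to\infty$, then*

$$\frac{\mathcal E_1(\hat m,m)}{h}\ \xrightarrow{\ P\ }\ \frac{2\,(m(1)-m(0))}{\int K^2}.\tag{3.3}$$

In particular, if also $h\ge n^{-1/2+\eta}$, then $\mathcal E_p(\hat m,m)$ is of exact order $h$ for all $1\le p\le2$.

The constant in (3.3) can be explained as follows. Put

$$\tau=(nh)^{-1/2},\qquad s^2(x)=\frac{\sigma^2(x)}{f(x)}\int K^2,\qquad w(x)=\frac{s^2(x)}{2m'(x)}.\tag{3.4}$$

The central step of the proof shows that, for $g$ close to $m$, the infinitely many conditions in (2.1) essentially reduce to $0\le D_g\le\tau^2w$ (Lemmas A.2 and A.3). The primitive of $g-m$ must then follow the integrated noise of $\hat m$ within a tube of width $\tau^2w$. This noise behaves like a Brownian motion with variance $\sigma^2/(nf)$ per unit length. The least total variation per unit length of a path in the tube is the ratio of this variance to the width, which equals $2hm'/\int K^2$.

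The last fact is known for diffusions from the theory of truncated variation [see Łochowski and Miłoś (2013), and Lifshits and Setterqvist (2015) for the quadratic analogue]. We prove the version needed here in Lemma A.4.

The correction $P_{\hat m}m$ uses the unknown regression function. Inequality (2.2) allows us to replace $m$ by any second estimate, which may be computed from the same data.

**Corollary 3.2.** *Let $\tilde m$ be an estimate with values in $\mathcal M$ and put $\hat m_G=P_{\hat m}\tilde m$. For every sample, $\hat m_G$ is an error reducing correction of $\hat m$. Under (V1)-(V4), (W1) and (W2) we have for every $\delta>0$*

$$\|\hat m_G-m\|_2\le2\|\tilde m-m\|_2+O_p(h+n^{-1/2+\delta}).$$

*If moreover $nh^2\to\infty$ and $\|\tilde m-m\|_1=o_p(h)$, then $\|\hat m_G-m\|_1/h$ converges in probability to the constant in (3.3).*

**Remark 3.3.** Suppose in addition that $m$ is Hölder smooth of order $\beta>1$, and let $r_n=n^{-\beta/(2\beta+1)}$ be the optimal rate [see Stone (1982)]. The rearrangement of a local polynomial estimate with $L^2$-error $O_p(r_n)$ can serve as $\tilde m$. Within the range (W2) we obtain a sharp threshold. If $h=O(r_n)$, then $\|\hat m_G-m\|_2=O_p(r_n)$. If $h/r_n\to\infty$, then no error reducing correction attains the rate $r_n$, even if it is chosen with knowledge of $m$, and $\hat m_G$ attains the optimal constant in (3.3). For $\beta=2$ the threshold is $n^{-2/5}$.

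We do not claim that $\hat m_G$ is more accurate than a good guide. Its advantage is that it is never worse than $\hat m$ for any $m\in\mathcal M$, even if the assumptions behind the guide are false.

## 4 A comparison with isotonization and rearrangement

We write $Z_n\gtrsim_pa_n$ if $a_n/Z_n$ is bounded in probability. The first two parts of the next result give lower bounds for the classical corrections. The third shows that the order $h$ cannot be improved by requiring error reduction only in the $L^2$-norm.

**Theorem 4.1.** *Let (V1)-(V4), (W1) and (W2) hold.*

*(a) $\|\hat m^\circ-m\|_1\gtrsim_pn^{-1/3}$.*

*(b) $\|\hat m^*-m\|_2\gtrsim_p(h/n)^{1/4}$.*

*(c) If $nh^2\to\infty$, then $\inf\|g-m\|_1\gtrsim_ph$, where the infimum is taken over all $g$ with $\|g-\mu\|_2\le\|\hat m-\mu\|_2$ for every $\mu\in\mathcal M$.*

For small $\delta$, both $n^{-1/3}$ and $(h/n)^{1/4}$ exceed $h+n^{-1/2+\delta}$ by a power of $n$ throughout the range (W2). Table 1 collects the orders.

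| estimate | order of the $L^2$-error | for $h=n^{-2/5}$ |
|---|---|---|
| initial estimate $\hat m$ | $(nh)^{-1/2}$ | $n^{-3/10}$ |
| isotonization $\hat m^\circ$ | at least $n^{-1/3}$ | at least $n^{-1/3}$ |
| rearrangement $\hat m^*$ | at least $(h/n)^{1/4}$ | at least $n^{-7/20}$ |
| best correction $P_{\hat m}m$ | $h$ | $n^{-2/5}$ |

Table 1: *Orders in probability under (V1)-(V4) and (W1), for $n^{-1/2+\eta}\le h\le n^{-1/3-\eta}$.*

Our asymptotic results do not cover regression functions with flat parts, bandwidths of order $n^{-1/3}$, or upper bounds for $\mathcal E_p$ with $p>2$. The results of Section 2 are free of these restrictions.

## Appendix

We use the following classical fact [see Hardy, Littlewood and Pólya (1952)]. If two bounded functions satisfy $\int g_1=\int g_2$ and $\int(g_1-t)_+\le\int(g_2-t)_+$ for all $t\in\mathbb R$, then $\int\Phi(g_1)\le\int\Phi(g_2)$ for all convex $\Phi$.

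**Proof of Theorem 2.1.** Constants $\mu\to\pm\infty$ in (2.1) give $\int g=\int v$. Since $|a|=2a_+-a$, statement (a) is equivalent to

$$\int g=\int v\quad\text{and}\quad\int(g-\mu)_+\le\int(v-\mu)_+\ \text{ for all }\mu\in\mathcal M.\tag{A.1}$$

Constant functions $\mu$ now show that $\inf v\le g\le\sup v$ a.e., and the choice $\mu=-c$ on $[0,x]$, $\mu=c$ on $(x,1]$ with large $c$ shows that $D_g(x)\ge0$. As $\mathcal M$ is invariant under the addition of constants, (A.1) implies (b). The converse is obvious.

Next we have

$$\int(g-\mu)_+=\int_{\mathbb R}\big|\{g>t\}\cap\{\mu\le t\}\big|\,dt,$$

and $\{\mu\le t\}$ is an initial segment of $[0,1]$. A sorting step preserves the measure of each set $\{g>t\}$ and does not increase its measure in any initial segment. Hence partial sortings satisfy (A.1). Since $\mathcal R(v)$ is closed and convex, (c) implies (a).

For the converse we may assume $0\le v\le M$. Fix $N$ and rescale the measure so that each cell has mass 1. Let $\nu_t(y)$ be the mass of $\{v>t\}$ in the cells $1,\dots,y$. For a set $A$ of cells put $n_A(y)=\#\{i\in A:i>y\}$ and

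$$r_t(A)=\min_{y\in\{0,\dots,N\}}\{\nu_t(y)+n_A(y)\}.$$

Let $y_t$ be the largest minimizer. For $t<t'$ the difference $\nu_t-\nu_{t'}$ is non-decreasing in $y$, and therefore $y_t\le y_{t'}$. Define $\mu\in\mathcal M$ on cell $i$ as the length of the interval $\{t\in[0,M]:y_t<i\}$. For almost all $t\in[0,M]$, the set $\{\mu\le t\}$ consists of the cells $1,\dots,y_t$. Thus every $g\in\mathcal R(v)$ satisfies

$$\int_Ag\le\int_A\mu+\int(g-\mu)_+\le\int_A\mu+\int(v-\mu)_+=\int_0^Mr_t(A)\,dt.\tag{A.2}$$

Let $j_1,\dots,j_N$ be any ordering of the cells and $A_k=\{j_1,\dots,j_k\}$. We claim that there is a partial sorting $\bar g$ such that $\{\bar g>t\}$ has mass $r_t(A_k)$ in $A_k$, for all $t$ and $k$. This is clear for $N=1$.

For $N>1$ put $j=j_1$ and sort the pairs $(j-1,j),(j-2,j),\dots,(1,j)$ in this order. Let $a$ be the resulting mass of the level set in cell $j$, and let $\nu'_t(y)$ be its mass in the cells $i\le y$, $i\ne j$. For $y<j$, once the cells $j-1,\dots,y+1$ have been used, cell $j$ holds the mass $\min\{1,\nu_t(j)-\nu_t(y)\}$. The later steps only exchange mass between cell $j$ and the cells $i\le y$. Hence

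$$a+\nu_t'(y)=\begin{cases}\min\{\nu_t(y)+1,\ \nu_t(j)\},&y<j,\\ \nu_t(y),&y\ge j.\end{cases}$$

Let $r'_t$ be defined as $r_t$, with $\nu'_t$ in place of $\nu_t$. For $y<j$ we have $\nu_t(j)+n_A(y)\ge\nu_t(j)+n_A(j)$, so the entry $\nu_t(j)$ in the first line does not affect the minimum over $y$. It follows that $a+r'_t(A)=r_t(A\cup\{j\})$ whenever $j\notin A$. The claim follows by applying the induction hypothesis to the other $N-1$ cells.

By (A.2), the function $\bar g$ maximizes $\int_{A_k}g$ over $\mathcal R(v)$ for all $k$ simultaneously. Let $\varphi\ge0$ be constant on the cells, and order the cells by decreasing values of $\varphi$. Every nonempty set $\{\varphi>t\}$ is one of the $A_k$, so $\bar g$ maximizes $\langle\varphi,g\rangle=\int_0^\infty\int_{\{\varphi>t\}}g\,dt$. The restriction $\varphi\ge0$ is immaterial because $\int g$ is fixed. Step functions are dense in $L^2$ and $\mathcal R(v)$ is bounded. The separation theorem therefore shows that (a) implies (c). □

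**Proof of Theorem 2.2.** Let $g=P_vu$. We have $g^*\in\mathcal R(g)\subset\mathcal R(v)$ and $\|g^*-u\|_2\le\|g-u\|_2$. The projection is unique, so $g=g^*$ is non-decreasing.

Put $H(\varphi)=\sup\{\langle\varphi,g_1\rangle:g_1\in\mathcal R(v)\}$. The preceding proof shows that

$$H(\varphi)=\int_0^\infty H(1_{\{\varphi>t\}})\,dt$$

for non-negative step functions. Both sides are Lipschitz continuous in $\varphi$ for the $L^1$-norm, so the identity holds for all bounded $\varphi\ge0$.

Choose a constant $c$ such that $\varphi=u-g+c\ge0$. The characterization of a projection gives $\langle\varphi,g\rangle=H(\varphi)$. Hence $\int_{\{\varphi>t\}}g=H(1_{\{\varphi>t\}})$ for almost all $t$. For these $t$ and every $g_1\in\mathcal R(v)$,

$$\int(u-g_1+c-t)_+\ge\int_{\{\varphi>t\}}(u-g_1+c-t)\ge\int_{\{\varphi>t\}}(\varphi-t)=\int(u-g+c-t)_+.$$

By continuity the outer inequality holds for all $t$, which proves optimality for every convex $\Phi$. This covers the $L^p$-norms, with $p=\infty$ as a limit. Finally,

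$$\|g-m\|_p\le\|g_1-u\|_p+\|u-m\|_p\le\|g_1-m\|_p+2\|u-m\|_p,$$

and together with Theorem 2.1(b) this gives (2.2). □

**Preliminaries for Theorems 3.1 and 4.1.** From now on $v=\hat m$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ and may change from line to line. By Bernstein's inequality and the Borel-Cantelli lemma, almost surely

$$\#\{i\le n:X_i\in J\}=n\int_Jf+o(nh)$$

uniformly over intervals $J\subset[0,1]$ of length at most $2h$. We fix a design sequence with this property and argue conditionally on it. The unconditional statements follow by dominated convergence.

Write $\hat m=m+B+e$, where $e(x)=\sum_iW_i(x)\sigma(X_i)\varepsilon_i$ and $B$ is non-random. Approximating $K(u)$, $uK(u)$ and $K^2(u)$ by step functions, we obtain

$$0\le W_i(x)\le\frac{C}{nh}1\{|X_i-x|\le h\},\qquad\|B\|_\infty\le Ch,\qquad\|B\|_1=o(h),\tag{A.3}$$

and $\operatorname{Var}e(x)=\tau^2(s^2(x)+o(1))$ uniformly on $[h,1-h]$. In the same way, $\int_0^1W_i=(1+o(1))/(nf(X_i))$ uniformly for $X_i\in[2h,1-2h]$.

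Put $\zeta=(\hat m-m)/\tau$ and $Q(x)=\int_0^xe$, and let $\operatorname{osc}(J)$ be the oscillation of $Q$ on an interval $J$. For $q\ge2$ the Marcinkiewicz-Zygmund inequality gives $\mathrm E|\sum a_i\varepsilon_i|^q\le C_q(\sum a_i^2)^{q/2}$. Moreover, $\sum_i(\int_JW_i)^2\le C|J|/n$, because $\int W_i\le C/n$ and $\sum_iW_i=1$. With Kolmogorov's chaining argument we obtain for all $q\ge1$

$$\sup_x\mathrm E|\zeta(x)|^q\le C_q,\qquad\mathrm E\operatorname{osc}(J)^q\le C_q(|J|/n)^{q/2}.\tag{A.4}$$

Fix $\kappa\in(0,\eta)$. Choose $\ell=1/N$, with $N$ a power of 2, such that $hn^\kappa\le\ell<2hn^\kappa$. By (W2), both $\tau$ and $\ell/\tau$ are $O(n^{-\eta/2})$. Note also that $\tau^2h=1/n$. We put $x_k=k\ell$ and $s_k=s(x_k)$, call the intervals $I_k=(x_{k-1},x_k]$ blocks, and write $\Delta a_k=a_k-a_{k-1}$ for any sequence. Let

$$S_k=\sum_{X_i\le x_k}\sigma(X_i)\varepsilon_i\int_0^1W_i,\qquad\xi_k=\Delta S_k.$$

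The $\xi_k$ are independent and centered, and uniformly in $k$

$$\mathrm E\xi_k^2=\frac\ell n\Big(\frac{\sigma^2(x_k)}{f(x_k)}+o(1)\Big),\qquad\mathrm E|\xi_k|^q\le C_q(\ell/n)^{q/2}.\tag{A.5}$$

Finally, $Z$ denotes a standard normal variable.

**Lemma A.1.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which, uniformly in $k$,*

*(i) $\ell^{-1}\int_{I_k}(\pm\zeta-y)_+=\mathrm E(s_kZ-y)_++o(1)$, uniformly for $y$ in bounded sets,*

*(ii) $\int_{I_k}|\zeta|^3\le C\ell$,*

*(iii) $|\xi_k|+|Q(x_k)-S_k|\le\tau\ell/\log n$.*

*The term $o(1)$ is bounded by a non-random null sequence.*

**Proof.** Let $\psi(z)$ be $(\pm z-y)_+$ or $|z|^3$. Ljapunoff's theorem, (A.3) and (A.4) give $\mathrm E\psi(\zeta(x))=\mathrm E\psi(s(x)Z)+o(1)$ uniformly on $[h,1-h]$. On the remaining set, of length $2h=o(\ell)$, the expectation is bounded.

Cut $I_k$ into pieces with lengths between $3h$ and $6h$. The integrals of $\psi(\zeta)$ over the odd pieces are independent, and so are those over the even pieces. Hence the $q$-th absolute central moment of $\ell^{-1}\int_{I_k}\psi(\zeta)$ is $O((h/\ell)^{q/2})=O(n^{-\kappa q/2})$. Since $N\le n$, Markov's inequality with large $q$ proves (ii), and also (i) for fixed $y$. Both sides of (i) are 1-Lipschitz in $y$, so a diagonal argument gives the uniformity in $y$.

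The variable $Q(x_k)-S_k$ only involves observations with $|X_i-x_k|\le h$, with coefficients $O(1/n)$. It therefore satisfies the moment bound in (A.5). As $(\ell/n)^{1/2}\le\tau\ell n^{-\kappa/2}$, Markov's inequality also gives (iii). □

**Lemma A.2.** *On $\Omega_n$ we have $0\le D_g(x_k)\le\tau^2(w(x_k)+o(1))$, uniformly in $k$ and $g\in\mathcal R(\hat m)$.*

**Proof.** The lower bound was shown after (A.1). Define

$$\rho_g(x)=\int_0^x(g(y)-m(x))_+dy+\int_x^1(m(x)-g(y))_+dy\ \ge0.$$

If $\int g=\int\hat m$, then the identity $(-a)_+=a_+-a$ gives

$$\rho_{\hat m}(x)-\rho_g(x)-D_g(x)=\int_0^1(\hat m(y)-m(x))_+dy-\int_0^1(g(y)-m(x))_+dy.\tag{A.6}$$

By (A.1) it follows that $D_g\le\rho_{\hat m}$ for $g\in\mathcal R(\hat m)$.

Fix $L>0$ and consider either of the two integrals in $\rho_{\hat m}(x_k)$. By Lemma A.1(i), the blocks within distance $L\tau$ of $x_k$ contribute at most

$$\tau^2\Big(\int_0^\infty\mathrm E\big(s_kZ-m'(x_k)t\big)_+dt+o(1)\Big)=\tau^2\Big(\frac{s_k^2}{4m'(x_k)}+o(1)\Big).$$

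On the other blocks the integrand is at most $(\tau|\zeta(y)|-c|y-x_k|)_+\le C\tau^3|\zeta(y)|^3/(y-x_k)^2$. By Lemma A.1(ii) they contribute at most $C\tau^2/L$. We add the two integrals and let $L\to\infty$. □

The next lemma is an approximate converse of Lemma A.2. Put

$$k_0=\lceil\log n\rceil,\qquad k_1=N-k_0,\qquad D_*=\tau\ell\sqrt{k_0},$$

and note that $k_0\ell=o(\tau)$ and $D_*=o(\tau^2)$.

**Lemma A.3.** *Let $\epsilon\in(0,1)$ and a null sequence $\delta_n$ be given. For all large $n$ the following holds on $\Omega_n$. If the numbers $D_{k_0},\dots,D_{k_1}$ satisfy*

$$D_*\le D_k\le(1-\epsilon)\tau^2w(x_k),\qquad|\Delta D_k|\le\delta_n\tau\ell,\qquad\max\{D_{k_0},D_{k_1}\}\le3D_*,$$

*then there is $g\in\mathcal R(\hat m)$ such that for $k_0<k\le k_1$*

$$g=m+B+\gamma_k\ \text{ on }I_k,\qquad\gamma_k=\big(\Delta Q(x_k)-\Delta D_k\big)/\ell.$$

*For $p=1,2$ the integral of $|g-m|^p$ over the remaining blocks is at most $Ck_0\ell\tau^p$.*

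**Proof.** The function

$$\Psi(z)=\mathrm E(Z-z)_+-(-z)_+=\mathrm E(Z-|z|)_+$$

is positive, decreases in $|z|$, and has integral $1/2$. Choose $L\ge2$ such that $I=\int_{-L}^L\Psi$ satisfies $\vartheta:=(1-\epsilon)/(2I)<1$. Choose $\delta\in(0,1)$ with $\delta<(1-\vartheta)\Psi(L+1)$. Define

$$\chi(z)=\frac1I\int_z^\infty\Psi(t)1\{|t|\le L\}\,dt.$$

Then $\chi$ is non-increasing and Lipschitz continuous. It equals 1 for $z\le-L$ and 0 for $z\ge L$.

*Step 1: definition of $g$ near the boundary.* Put $t_0=m(x_{k_0})+L\tau s_{k_0}$ and $t_1=m(x_{k_1})-L\tau s_{k_1}$. By Lemma A.1(i), both $\int_0^{x_{k_0}}(\hat m-t_0)_+$ and $\int_{x_{k_1}}^1(t_1-\hat m)_+$ are at least $ck_0\ell\tau\ge3D_*$. We set

$$g=\hat m-\theta_0(\hat m-t_0)_+\ \text{ on }[0,x_{k_0}],\qquad g=\hat m+\theta_1(t_1-\hat m)_+\ \text{ on }(x_{k_1},1].$$

Here $\theta_0,\theta_1\in[0,1]$ are chosen such that the integrals of $\hat m-g$ over these intervals are $D_{k_0}$ and $-D_{k_1}$. On both intervals $|g-m|\le\tau|\zeta|+C\tau$, and Lemma A.1(ii) gives the last assertion.

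On the inner blocks $\int_{I_k}(\hat m-g)=\Delta D_k$, so that $\int g=\int\hat m$. By (A.3) and Lemma A.1 we also have there

$$\sup_{I_k}|g-m|=o(\tau),\qquad\int_{I_k}|\hat m-g|\le C\tau\ell.\tag{A.7}$$

*Step 2: a telescoping bound.* Let $\mu\in\mathcal M$. All remainder terms below are uniform in $\mu$ and $k$. Put

$$\Lambda(A)=\int_A\{(\hat m-\mu)_+-(g-\mu)_+\},\qquad z_k=\frac{\mu(x_k)-m(x_k)}{\tau s_k},\qquad\pi_k=D_k\chi(z_k).$$

We will show that

$$\Lambda([0,x_{k_0}])\ge\pi_{k_0},\qquad\Lambda(I_k)\ge\Delta\pi_k\quad(k_0<k\le k_1),\qquad\Lambda((x_{k_1},1])\ge-\pi_{k_1}.\tag{A.8}$$

The sum of these inequalities is $\Lambda([0,1])\ge0$, and then (A.1) gives $g\in\mathcal R(\hat m)$.

On the left interval $g\le\hat m$, which settles the first inequality if $\chi(z_{k_0})=0$. Otherwise $\mu<t_0$ on this interval, while $\hat m\ge g\ge t_0$ wherever $g\ne\hat m$. In this case $\Lambda([0,x_{k_0}])=D_{k_0}\ge\pi_{k_0}$.

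On the right interval we always have $\Lambda\ge-D_{k_1}$, which settles the last inequality if $\chi(z_{k_1})=1$. Otherwise $\mu>t_1$ on this interval, while $\hat m\le g\le t_1$ wherever $g\neq\hat m$. In this case $\Lambda((x_{k_1},1])=0$.

*Step 3: the inner blocks.* Fix $k$ and write $z=z_{k-1}s_{k-1}/s_k$ and $z'=z_k$. Since $\mu$ is non-decreasing,

$$z'-z\ge-\frac{\ell\,(m'(x_k)+o(1))}{\tau s_k}=-o(1),\qquad z-o(1)\le\frac{\mu-m}{\tau s_k}\le z'+o(1)\ \text{ on }I_k.\tag{A.9}$$

The function $s$ is Lipschitz continuous and $\chi$ is constant on each side of $[-L,L]$. Hence $\chi(z)=\chi(z_{k-1})+O(\ell)$, and

$$\Delta\pi_k=D_{k-1}\{\chi(z')-\chi(z)\}+o(\tau\ell).\tag{A.10}$$

We distinguish four cases.

(1) Let $z\ge1$ and $z_k\ge L$. Then $\pi_k=0$, and $\mu\ge g$ on $I_k$ by (A.7) and (A.9). Hence $\Lambda(I_k)\ge0\ge\Delta\pi_k$.

(2) Let $z'\le-1$ and $z_{k-1}\le-L$. Then $\pi_{k-1}=D_{k-1}$ and $\mu\le g$ on $I_k$. Hence $\Lambda(I_k)\ge\int_{I_k}(\hat m-g)=\Delta D_k\ge\Delta\pi_k$.

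If neither case applies, then

$$\big(z<1\ \text{ or }\ z'<L\big)\quad\text{and}\quad\big(z'>-1\ \text{ or }\ z>-L-o(1)\big).\tag{A.11}$$

(3) Let (A.11) hold and $z'-z>\delta$. Then $z<L-\delta$ and $z'>-L+\delta-o(1)$, so $[z,z']\cap[-L,L]$ has length at least $\delta/2$. Thus $\chi(z)-\chi(z')\ge\delta\Psi(L)/(2I)$, and (A.10) gives $\Delta\pi_k\le-cD_*+o(\tau\ell)$. By (A.7) we have $\Lambda(I_k)\ge-C\tau\ell$. Since $D_*/(\tau\ell)\to\infty$, it follows that $\Lambda(I_k)\ge\Delta\pi_k$ for large $n$.

(4) Let (A.11) hold and $z'-z\le\delta$. Then $|z|\le L+1$, and on $I_k$ the function $(\mu-m)/\tau$ differs from $s_kz$ by at most $s_k\delta+o(1)$. The map $y\mapsto(\zeta-y)_+-(-y)_+$ is 1-Lipschitz. Therefore (A.7) and Lemma A.1(i) give

$$\Lambda(I_k)\ge\tau\ell s_k\{\Psi(z)-\delta-o(1)\}.$$

On the other hand, $|\chi'|\le\Psi/I$. By (A.9), (A.10) and the upper bound for $D_{k-1}$,

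$$\Delta\pi_k\le(1-\epsilon)\frac{\tau^2s_k^2}{2m'(x_k)}\cdot\frac{\ell\,m'(x_k)}{\tau s_k}\cdot\frac{\Psi(z)}I+o(\tau\ell)=\tau\ell s_k\{\vartheta\Psi(z)+o(1)\}.$$

The choice of $\delta$ yields $\Lambda(I_k)\ge\Delta\pi_k$ for large $n$. This completes the proof of (A.8). □

**Proof of Theorem 3.1(a).** Let $d(x)=\min\{x,1-x\}$, $w_0=\min w$ and

$$\omega(x)=\min\big\{w_0\tau^2/6,\ \tau(\ell d(x))^{1/2}\big\}.$$

On $[x_{k_0},x_{k_1}]$ we have $\omega\ge D_*$, with equality at both endpoints. On the same interval $|\omega'|\le\tau(\ell/d)^{1/2}\le\tau/\sqrt{k_0}$.

Starting from $[0,1]$, bisect a dyadic interval $J$ whenever $|J|>\ell$ and $\operatorname{osc}(J)>\min_J\omega$. Let $\bar Q$ interpolate $Q$ linearly between the endpoints of the final intervals. Then $|Q(x_k)-\bar Q(x_k)|\le\omega(x_k)$ for all $k$, and so

$$D_k=Q(x_k)-\bar Q(x_k)+2\omega(x_k)\in[\omega(x_k),3\omega(x_k)].$$

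Each $\Delta\bar Q(x_k)$ is an average of increments $\Delta Q(x_j)$, which are $O(\tau\ell/\log n)$ on $\Omega_n$. Hence Lemma A.3 applies with $\epsilon=1/2$, and $\gamma_k$ is the average of $\bar Q'-2\omega'$ over $I_k$. Using (A.3) and $\tau^2\ell\le2n^{\kappa-1}$, we obtain on $\Omega_n$

$$\mathcal E_2^2(\hat m,m)\le C\int_{x_{k_0}}^{x_{k_1}}\bar Q'(x)^2dx+Ch^2+Cn^{\kappa-1}\log n.\tag{A.12}$$

Fix $x$ in the range of integration, not a grid point, and put $\lambda=\min\{d(x)/4,1/(nh^2)\}$. Let $J\ni x$ be a dyadic interval with $|J|<\lambda$. On its parent interval we have $d\ge d(x)/2$ and hence $n\omega^2\ge c\lambda$. By (A.4) with $q=8$, the parent is bisected with probability at most $C(|J|/\lambda)^4$.

If $J$ is the final interval containing $x$, then $|\bar Q'(x)|\le\operatorname{osc}(J)/|J|$. Summing over all dyadic $J\ni x$ and using the Cauchy-Schwarz inequality, we find

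$$\mathrm E\bar Q'(x)^2\le\sum_{|J|\ge\lambda}\frac C{n|J|}+\sum_{|J|<\lambda}\frac C{n|J|}\Big(\frac{|J|}\lambda\Big)^2\le\frac C{n\lambda}\le C\Big(h^2+\frac1{nd(x)}\Big).$$

The integral in (A.12) is therefore $O_p(h^2+n^{-1}\log n)$. Since $\kappa$ can be taken arbitrarily small, the assertion follows. □

For Lipschitz continuous functions $\alpha_1<\alpha_2$ on $[0,1]$, we call a sequence $\Gamma_0,\dots,\Gamma_N$ *admissible* if

$$\tau^2\alpha_1(x_k)\le S_k-\Gamma_k\le\tau^2\alpha_2(x_k)\quad\text{for all }k.$$

**Lemma A.4.** *Let $nh^2\to\infty$. There is an admissible sequence with $|\Delta\Gamma_k|\le|\xi_k|+C\tau^2\ell$ and*

$$\sum_k|\Delta\Gamma_k|=h\int_0^1\frac{\sigma^2}{f\,(\alpha_2-\alpha_1)}+o_p(h).$$

*Every admissible sequence $\tilde\Gamma$ satisfies $\sum_k|\Delta\tilde\Gamma_k|\ge\sum_k|\Delta\Gamma_k|-C\tau^2$.*

**Proof.** Note that $\tau^2=o(h)$ and $n^{-1/2}=o(h)$. Let $b_k$ and $r_k$ be the midpoint and the half-length of $[\tau^2\alpha_1(x_k),\tau^2\alpha_2(x_k)]$. Put $\Gamma_0=-b_0$, and let $\Gamma_k$ be the point of $[S_k-b_k-r_k,S_k-b_k+r_k]$ nearest to $\Gamma_{k-1}$.

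If $\tilde\Gamma$ is admissible, then $\Gamma_k$ lies between $\Gamma_{k-1}$ and $\tilde\Gamma_k$. Hence

$$|\Delta\Gamma_k|+|\tilde\Gamma_k-\Gamma_k|=|\tilde\Gamma_k-\Gamma_{k-1}|\le|\Delta\tilde\Gamma_k|+|\tilde\Gamma_{k-1}-\Gamma_{k-1}|,$$

and summation proves the last assertion.

Put $U_k=(S_k-b_k-\Gamma_k)/r_k\in[-1,1]$. Then

$$r_kU_k+\Delta\Gamma_k=r_kU_{k-1}+\tilde\xi_k,\qquad\tilde\xi_k=\xi_k-\Delta b_k-U_{k-1}\Delta r_k=\xi_k+O(\tau^2\ell).$$

If $\Delta\Gamma_k\ne0$, then $U_k$ is its sign. In particular $|\Delta\Gamma_k|\le|\tilde\xi_k|$. Squaring the identity and dividing by $2r_k$ gives

$$|\Delta\Gamma_k|\Big(1+\frac{|\Delta\Gamma_k|}{2r_k}\Big)=\frac{\tilde\xi_k^2}{2r_k}+U_{k-1}\tilde\xi_k+\frac{r_k}2(U_{k-1}^2-U_k^2).$$

On $\Omega_n$ the factor in parentheses on the left is $1+o(1)$. We now sum over $k$.

The third term on the right contributes $O(\tau^2)$, by summation by parts. The second contributes $O_p(n^{-1/2})+O(\tau^2)$, because the $U_{k-1}\xi_k$ are martingale differences. By (A.5), the sum $\sum\xi_k^2/(2r_k)$ has mean $h\int\sigma^2/(f(\alpha_2-\alpha_1))+o(h)$ and variance $O(\ell h^2)$. Replacing $\xi_k$ by $\tilde\xi_k$ changes this sum by $o_p(h)$, since $\sum(\tilde\xi_k-\xi_k)^2/r_k=O(\tau^2\ell)$. □

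**Proof of Theorem 3.1(b).** Let $0<\epsilon<\min w/3$. For the lower bound take $\alpha_1=-\epsilon$ and a Lipschitz function $\alpha_2$ with $w+\epsilon\le\alpha_2\le w+2\epsilon$. For $g\in\mathcal R(\hat m)$ put

$$\tilde\Gamma_k=\int_0^{x_k}(g-m-B)=Q(x_k)-D_g(x_k).$$

By Lemmas A.1(iii) and A.2, this sequence is admissible on $\Omega_n$ for large $n$, whatever $g$ is. Moreover, $\|g-m\|_1\ge\sum|\Delta\tilde\Gamma_k|-\|B\|_1$. Lemma A.4 and (A.3) give

$$\mathcal E_1(\hat m,m)\ge h\int_0^1\frac{\sigma^2}{f\,(w+3\epsilon)}-o_p(h).$$

For the upper bound take $\alpha_1=\epsilon$ and a Lipschitz function $\alpha_2$ with $w-2\epsilon\le\alpha_2\le w-\epsilon$. With the sequence $\Gamma$ of Lemma A.4 define

$$D_k=\min\Big\{Q(x_k)-\Gamma_k,\ \ D_*+\frac{\tau\ell}{\log n}\min\{k-k_0,k_1-k\}\Big\}.$$

On $\Omega_n$, for large $n$, we have $D_*\le D_k\le\tau^2(w(x_k)-\epsilon/2)$ and $D_{k_0}=D_{k_1}=D_*$. We also have $|\Delta D_k|\le C\tau\ell/\log n$. Thus Lemma A.3 applies, and $|\gamma_k|\le C\tau/\log n$.

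The second entry of the minimum is active for only $O(\tau\ell^{-1}\log n)$ indices. The adjacent blocks contribute $O(\tau^2)$ to $\sum\ell|\gamma_k|$. On all other inner blocks $\ell\gamma_k=\Delta\Gamma_k$. Consequently

$$\mathcal E_1(\hat m,m)\le\sum_k|\Delta\Gamma_k|+\|B\|_1+O(\tau^2+k_0\ell\tau)\le h\int_0^1\frac{\sigma^2}{f\,(w-3\epsilon)}+o_p(h).$$

By (3.4) we have $\sigma^2/(fw)=2m'/\int K^2$. Letting $\epsilon\to0$ proves (3.3). □

The three parts of Theorem 4.1 follow from one lower bound.

**Lemma A.5.** *Let $a_n>0$ satisfy $na_n^2\to0$ and $na_n^2/h\to\infty$, and let $D^0=D^0_n$ be a non-random integrable function. There is $c>0$ such that, with probability tending to 1, every $g\in L^1$ with $\|D_g-D^0\|_1\le a_n$ satisfies $\|g-m\|_1\ge c/(na_n)$.*

**Proof.** Let $b=Mna_n^2$ for a constant $M$. For $1\le j\le1/b$ let $\psi_j$ be the tent function of height 1 on $[(j-1)b,jb]$. Integration by parts gives

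$$\int(g-m)\psi_j=T_j+\int(D_g-D^0)\psi_j',\qquad T_j=\int(\hat m-m)\psi_j+\int D^0\psi_j'.$$

Hence $\|g-m\|_1\ge\sum_j|T_j|-2a_n/b$.

The variable $T_j-\mathrm ET_j$ is a linear combination of $O(nb)$ errors with coefficients $O(1/n)$, and at least $cnb$ of these coefficients exceed $c/n$. Its variance is therefore at least $cb/n$, and its fourth moment is at most $C(b/n)^2$. By Hölder's inequality,

$$\mathrm E|T_j|\ge\tfrac12\mathrm E|T_j-\mathrm ET_j|\ge c(b/n)^{1/2}.$$

Since $T_i$ and $T_j$ are independent for $|i-j|\ge2$, the variance of $\sum|T_j|$ is $O(1/n)=o(1/(nb))$. Thus $\sum|T_j|\ge c(nb)^{-1/2}$ with probability tending to 1, where $c$ does not depend on $M$. On this event

$$\|g-m\|_1\ge\frac1{na_n}\Big(\frac c{\sqrt M}-\frac2M\Big),$$

and it remains to choose $M$ large. □

**Proof of Theorem 4.1.** (a) Let $g=\hat m^\circ$. The primitive of $g$ is the greatest convex minorant of the primitive of $\hat m$, so it dominates the largest affine minorant with slope $m(x)$. By (V3) and (A.3),

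$$0\le D_g(x)\le\max_y\Big\{-\int_x^y(\hat m(t)-m(x))dt\Big\}\le Ch^2+\max_y\big\{|Q(y)-Q(x)|-c(y-x)^2\big\}.$$

Let $t_j=2^jn^{-1/3}$, and let $O_j$ be the oscillation of $Q$ on $[x-t_j,x+t_j]\cap[0,1]$. The last maximum is at most $O_0+\sum_{j\ge1}O_j^2/(ct_{j-1}^2)$. By (A.4) its expectation is $O(n^{-2/3})$, uniformly in $x$. Hence $\|D_g\|_1=O_p(n^{-2/3})$. The assertion follows from Lemma A.5 with $D^0=0$ and $a_n$ a large multiple of $n^{-2/3}$.

(b) Let $g=\hat m^*$. The right side of (A.6) vanishes, so $D_g=\rho_{\hat m}-\rho_g$. The integrand in $\rho_{\hat m}(x)$ at the point $y$ is at most $(\tau|\zeta(y)|-c|x-y|)_+$. By (A.4) its second moment is at most $C\tau^2\min\{1,\tau^2/(x-y)^2\}$. Its values at points more than $2h$ apart are independent, and therefore $\operatorname{Var}\rho_{\hat m}(x)\le Ch\tau^3$. Furthermore,

$$\|\rho_g\|_1\le\int_0^1\!\!\int_0^1\big(|g(y)-m(y)|-c|x-y|\big)_+dx\,dy\le C\|g-m\|_2^2.$$

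Note that $(\tau h)^{1/2}=(h/n)^{1/4}$, so only the event $\|g-m\|_2^2\le\tau h$ has to be considered. With $D^0=\mathrm E\rho_{\hat m}$ we have on this event $\|D_g-D^0\|_1=O_p((h\tau^3)^{1/2})$, because $h\le\tau$. We apply Lemma A.5 with $a_n$ a large multiple of $(h\tau^3)^{1/2}$. Then $na_n^2$ is of order $\tau$, and $1/(na_n)$ is of order $(\tau h)^{1/2}$.

(c) The condition on $g$ means that $\|g\|_2^2-\|\hat m\|_2^2\le2\langle g-\hat m,\mu\rangle$ for all $\mu\in\mathcal M$. Since $\mathcal M$ is a cone, we obtain $\|g\|_2\le\|\hat m\|_2$ and $\langle g-\hat m,\mu\rangle\ge0$. The latter inequality gives $D_g\ge0$ and $D_g(1)=0$. Therefore

$$2\int D_g\,m'=2\langle g-\hat m,m\rangle=\|\hat m-m\|_2^2-\|g-m\|_2^2+\|g\|_2^2-\|\hat m\|_2^2\le\|\hat m-m\|_2^2.$$

It follows that $\|D_g\|_1=O_p(\tau^2)$, uniformly in $g$. We apply Lemma A.5 with $D^0=0$ and $a_n$ a large multiple of $\tau^2$. Then $na_n^2$ is of order $1/(nh^2)$, and $1/(na_n)$ is of order $h$. □
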